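# A short existence proof for generalized vector quasi-equilibrium problems on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the existence theorem of Li and Huang for generalized vector quasi-equilibrium problems on a compact convex subset of a Hadamard manifold, under their continuity and quasi-convexity assumptions. A solution is obtained as the barycenter of a mixed strategy in an explicit two-person game. The proof uses the classical existence of mixed Nash equilibria and the convexity inequality for the squared distance, and needs no fixed point theorem or KKM lemma on manifolds. The assumption that a certain subset of the tangent bundle is convex is removed. Under the same assumptions on the constraints and vector fields, the game also solves the associated quasi-variational inequality.

**Keywords** Hadamard manifold · Vector quasi-equilibrium problem · Barycenter · Imitation game · Vector quasi-variational inequality

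## 1 Introduction

Equilibrium problems in the sense of Blum and Oettli [1] give a common form to minimization problems, variational inequalities and noncooperative games. In a generalized vector quasi-equilibrium problem (GVQEP), the objective is vector valued, the feasible set moves with the unknown point, and a further parameter has to be selected from a set-valued mapping.

On Hadamard manifolds, existence results were obtained by Németh [2] for variational inequalities, by Colao et al. [3] for scalar equilibrium problems, and by Li and Huang [4, Theorem 3.1] for the GVQEP. Related vector problems are studied in [5–7]. The usual method is first to carry a Kakutani or KKM theorem over to geodesically convex sets [3, 8], or else to invoke a homological fixed point theorem, as Kristály does for Nash-type equilibria [9]. Li and Huang apply the Kakutani theorem of [3] to a mapping built from weak minimizers. For this they need a convex subset of the tangent bundle, and they need the weak minimizers to form a convex set, which can fail (Example 3.1).[^1]

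In this paper we prove their theorem directly. One player of a game is rewarded for choosing minimizers, and the other for imitating the first. Since the squared distance is strictly convex, the imitator does not randomize in equilibrium, but plays the barycenter of the opponent's mixed strategy. This barycenter solves the problem. Mixed equilibria exist on every compact metric space, so no topological theorem has to be adapted to the manifold. We need no selections, no geodesic simplices and no acyclicity, and not even the continuity of the barycenter.

The closest precedent for the method is the work of McLennan and Tourky [10], who derived the Euclidean Kakutani theorem from finite imitation games. The observation that convex costs lead to pure strategies goes back to Bohnenblust, Karlin and Shapley [11]. Barycenters in nonpositive curvature are due to Cartan (see [12, 13]), and they are used in [8] to define convex combinations. Our contribution is the game of Lemma 3.1, which combines these ideas and handles the moving constraint and the vector field together.

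[^1]: An erratum to [4] was published on 10 January 2014. We have not been able to consult it, and our comments refer to the original text.

## 2 Preliminaries

Throughout, $M$ is an $m$-dimensional Hadamard manifold, that is, a complete simply connected Riemannian manifold of nonpositive sectional curvature, and $d$ is its distance. We use the following standard facts [13, 14]. Closed bounded subsets of $M$ are compact. Each $\exp_x:T_xM\to M$ is a diffeomorphism, and the geodesic $\gamma_{x,y}(t)=\exp_x(t\exp_x^{-1}y)$ from $x$ to $y$ satisfies

$$d^2(u,\gamma_{x,y}(t))\le(1-t)\,d^2(u,x)+t\,d^2(u,y)-t(1-t)\,d^2(x,y)\tag{1}$$

for all $u\in M$ and $t\in[0,1]$. Since $M$ has a global chart, $TM$ can be identified with $M\times\mathbb R^m$ by a homeomorphism that is linear on each tangent space.

**Definition 2.1** A set $K\subseteq M$ is *convex* if it contains $\gamma_{x,y}([0,1])$ whenever $x,y\in K$. A mapping $g:K\to\mathbb R^p$ on such a set is *$\mathbb R^p_+$-quasi-convex* if, for all $x,y\in K$, $t\in[0,1]$ and $r\in\mathbb R^p$,

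$$g(x)\le r\ \text{ and }\ g(y)\le r\quad\Longrightarrow\quad g(\gamma_{x,y}(t))\le r,$$

where vectors are compared coordinate by coordinate.

**Definition 2.2** Let $K\subseteq M$ be closed.

(i) A *set-valued vector field* on $K$ is a mapping $A:K\to2^{TM}$ with $A(x)\subseteq T_xM$. It is *upper Kuratowski semicontinuous* if $x_k\to x$, $z_k\to z$ and $z_k\in A(x_k)$ imply $z\in A(x)$.

(ii) A mapping $S:K\to2^K$ is *continuous* if $\{x:S(x)\subseteq U\}$ and $\{x:S(x)\cap U\ne\emptyset\}$ are open in $K$ for every open set $U$.

If $S$ is continuous with nonempty closed values, then its graph is closed, and whenever $x_k\to x$, each $u\in S(x)$ is a limit of points $u_k\in S(x_k)$.

The next two lemmas are classical, and we include their proofs for completeness. All measures are Borel measures.

**Lemma 2.1** [12, 13] *Let $\mu$ be a compactly supported probability measure on $M$. Then $\varphi(x)=\int d^2(x,y)\,d\mu(y)$ has a unique minimizer $b(\mu)\in M$, called the barycenter of $\mu$. It belongs to every closed convex set $Q$ with $\mu(Q)=1$.*

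*Proof* The function $\varphi$ is continuous with bounded sublevel sets, so it has a minimizer $x$. Integrating (1) with $t=1/2$ shows that the midpoint of two distinct minimizers would have a smaller value. Hence $x$ is unique.

Let $q$ be a point of $Q$ nearest to $x$. For $y\in Q$ and $0<t\le1$, (1) gives

$$d^2(x,q)\le d^2(x,\gamma_{q,y}(t))\le(1-t)\,d^2(x,q)+t\,d^2(x,y)-t(1-t)\,d^2(q,y).$$

Subtracting $d^2(x,q)$, dividing by $t$ and letting $t\to0$, we get $d^2(x,q)+d^2(q,y)\le d^2(x,y)$. Integration yields $d^2(x,q)+\varphi(q)\le\varphi(x)$, so $x=q\in Q$. □

The lemma applies in particular to $M=\mathbb R^m$, where $b(\mu)$ is the mean of $\mu$.

**Lemma 2.2** (Nash [15], Glicksberg [16]) *Let $X$ be a nonempty compact metric space and let $c_1,c_2:X\times X\to\mathbb R$ be continuous. Then there are probability measures $\alpha,\beta$ on $X$ such that $\alpha$ is concentrated on the minimizers of $\xi\mapsto\int c_1(\xi,\eta)\,d\beta(\eta)$, and $\beta$ is concentrated on the minimizers of $\eta\mapsto\int c_2(\xi,\eta)\,d\alpha(\xi)$.*

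*Proof* For finite $X$ this is Nash's theorem [15]. In general, take such pairs $(\alpha_n,\beta_n)$ for increasing finite sets $X_n$ with dense union, and pass to a subsequence converging weakly to $(\alpha,\beta)$. The inequality $\iint c_1\,d\alpha_n\,d\beta_n\le\int c_1(\xi,\cdot)\,d\beta_n$, valid for $\xi\in X_n$, gives $\iint c_1\,d\alpha\,d\beta\le\int c_1(\xi,\cdot)\,d\beta$ for a dense set of $\xi$, and hence for all $\xi$. This is the assertion about $\alpha$. The assertion about $\beta$ is symmetric. □

## 3 The generalized vector quasi-equilibrium problem

Let $K\subseteq M$ and $C\subseteq TM$. Given $S:K\to2^K$, a set-valued vector field $A:K\to2^C$ and $F=(F_1,\dots,F_p):K\times C\times K\to\mathbb R^p$, the GVQEP asks for $\bar x\in K$ and $\bar z\in A(\bar x)$ with

$$\bar x\in S(\bar x)\quad\text{and}\quad F(\bar x,\bar z,y)\notin-\operatorname{int}\mathbb R^p_+\quad\text{for all }y\in S(\bar x).\tag{2}$$

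We work under the following conditions:

(i) $K$ is nonempty, compact and convex;

(ii) $S$ is continuous and has nonempty closed convex values;

(iii) $A$ is upper Kuratowski semicontinuous and has nonempty compact convex values, all contained in the compact set $C$.

These are the conditions of [4], except that $C$ need not be convex. The nonemptiness of $A(x)$ is tacit in [4].

We first solve a relaxed problem, in which the objective is only assumed to be continuous.

**Lemma 3.1** *Assume (i)–(iii). Let $\Gamma=\{(x,z):x\in K,\ z\in A(x)\}$ and let $f:\Gamma\times K\to\mathbb R$ be continuous. For $(x,z)\in\Gamma$, let $P(x,z)$ be the nonempty compact set of minimizers of $f(x,z,\cdot)$ on $S(x)$. Then there are $(\bar x,\bar z)\in\Gamma$ and a probability measure $\mu$ on $K$ such that*

$$\bar x=b(\mu)\quad\text{and}\quad\mu(P(\bar x,\bar z))=1.$$

*Proof* Identify $TM$ with $M\times\mathbb R^m$. By (iii), $\Gamma$ is closed, and the sets $A(x)$ are closed convex subsets of one closed Euclidean ball $B\subseteq\mathbb R^m$. The set

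$$\Sigma=\{(x,z,y):(x,z)\in\Gamma,\ y\in P(x,z)\}$$

is also closed, by the usual argument for Berge's maximum theorem. Indeed, if $(x_k,z_k,y_k)\in\Sigma$ converges to $(x,z,y)$, then $(x,z)\in\Gamma$ and $y\in S(x)$. Each $u\in S(x)$ is a limit of points $u_k\in S(x_k)$, and $f(x_k,z_k,y_k)\le f(x_k,z_k,u_k)$ gives $f(x,z,y)\le f(x,z,u)$.

Consider the game in which the first player chooses $(x,z)\in K\times B$, the second chooses $(y,w)\in K\times B$, and their costs are

$$c_1=d^2(x,y)+|z-w|^2,\qquad c_2=\operatorname{dist}\big((x,w),\Gamma\big)+\operatorname{dist}\big((x,z,y),\Sigma\big).$$

Here $|\cdot|$ is the Euclidean norm, and distances are taken in the product metrics. Both costs are continuous. Take $\alpha,\beta$ from Lemma 2.2, and let $\mu$ and $\nu$ be the marginals of $\beta$ on $K$ and $B$.

Against $\beta$, the first player's expected cost is

$$\int d^2(x,y)\,d\mu(y)+\int|z-w|^2\,d\nu(w).$$

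By Lemma 2.1, the point $(\bar x,\bar z)=(b(\mu),b(\nu))$ lies in $K\times B$ and is the only minimizer. Thus $\alpha$ is the point mass at $(\bar x,\bar z)$, and so $\beta$-almost every $(y,w)$ minimizes

$$\operatorname{dist}\big((\bar x,w),\Gamma\big)+\operatorname{dist}\big((\bar x,\bar z,y),\Sigma\big)$$

over $K\times B$. The two terms involve different variables, so each is minimized separately.

The first term vanishes exactly on the nonempty set $A(\bar x)$. Hence $\nu(A(\bar x))=1$, and Lemma 2.1 gives $\bar z\in A(\bar x)$. Consequently $P(\bar x,\bar z)$ is defined and nonempty, and the second term vanishes exactly on this set. Hence $\mu(P(\bar x,\bar z))=1$. □

The theorem of Li and Huang [4, Theorem 3.1] now follows.

**Theorem 3.1** *Let $M$ be a Hadamard manifold. Assume (i)–(iii) and*

*(iv) $F:K\times C\times K\to\mathbb R^p$ is continuous and, for every $(x,z)\in K\times C$,*

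- *(a) $F(x,z,x)\in\mathbb R^p_+$;*
- *(b) $F(x,z,\cdot)$ is $\mathbb R^p_+$-quasi-convex.*

*Then there are $\bar x\in K$ and $\bar z\in A(\bar x)$ satisfying (2).*

*Proof* Apply Lemma 3.1 to $f=F_1$, and write $P=P(\bar x,\bar z)$. Given $u,v\in P$, use (b) with $r$ equal to the coordinatewise maximum of $F(\bar x,\bar z,u)$ and $F(\bar x,\bar z,v)$. The first coordinate gives

$$F_1(\bar x,\bar z,\gamma_{u,v}(t))\le\min_{y\in S(\bar x)}F_1(\bar x,\bar z,y),\qquad t\in[0,1].$$

Since $\gamma_{u,v}(t)\in S(\bar x)$, the compact set $P$ is convex. By Lemma 2.1, $\bar x=b(\mu)\in P$. Therefore $\bar x\in S(\bar x)$ and, by (a),

$$F_1(\bar x,\bar z,y)\ge F_1(\bar x,\bar z,\bar x)\ge0\quad\text{for all }y\in S(\bar x).$$

A vector with a nonnegative coordinate does not belong to $-\operatorname{int}\mathbb R^p_+$, so (2) holds. □

**Remark 3.1** The proof uses only the coordinate $F_1$, and only its values on $\Gamma\times K$. It also shows that one coordinate, which may be prescribed in advance, is nonnegative on all of $S(\bar x)$.

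**Remark 3.2** The only topological existence result used without proof is Nash's theorem for finite two-person games, a standard consequence of Brouwer's theorem. An input of this strength cannot be avoided. Indeed, let $K$ be a Euclidean ball and $g:K\to K$ a continuous map. For $S(x)=\{g(x)\}$, $A(x)=\{0\}$ and $F=0$, Theorem 3.1 is Brouwer's theorem.

The following example explains why we minimize a single coordinate.

**Example 3.1** Let $M=\mathbb R^2$, $K=S(x)=[0,1]^2$, $A(x)=\{0\}$, $C=K\times\{0\}$ and $F(x,z,y)=y-x$. All the hypotheses of [4, Theorem 3.1] hold. The set of weak minimizers,

$$\{u\in K:F(x,z,y)-F(x,z,u)\notin-\operatorname{int}\mathbb R^2_+\text{ for all }y\in K\},$$

equals $\{u\in K:u_1u_2=0\}$, which is not convex. Step (I) of the proof in [4] derives its convexity from the identity $\mathbb R^p\setminus(-\operatorname{int}\mathbb R^p_+)=\mathbb R^p_+$, which holds only for $p=1$.

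## 4 An application

In [4, Theorem 4.1], a generalized vector quasi-variational inequality is solved using the assertion that the functions $y\mapsto\langle z,\exp_x^{-1}y\rangle$ are affine. Kristály et al. [17] showed that this assertion holds only when $M$ is flat, and Bento and Cruz Neto [5] later revisited the inequality. Lemma 3.1 gives its solvability on every Hadamard manifold without any convexity of these functions.

**Theorem 4.1** *Let $M$ be a Hadamard manifold and assume (i) and (ii). Let $V_1,\dots,V_p$ be set-valued vector fields on $K$, each satisfying (iii) for some compact subset of $TM$. Then there are $\bar x\in S(\bar x)$ and $\bar z_i\in V_i(\bar x)$, $i=1,\dots,p$, such that*

$$\big(\langle\bar z_1,\exp_{\bar x}^{-1}y\rangle,\dots,\langle\bar z_p,\exp_{\bar x}^{-1}y\rangle\big)\notin-\operatorname{int}\mathbb R^p_+\quad\text{for all }y\in S(\bar x).$$

*Proof* Apply Lemma 3.1 with $A=V_1$ and $f(x,z,y)=\langle z,\exp_x^{-1}y\rangle$ to obtain $\bar x$, $\bar z_1$ and $\mu$. Since $\mu(S(\bar x))=1$, Lemma 2.1 gives $\bar x\in S(\bar x)$.

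The function $d^2$ is smooth on $M\times M$, and its gradient in $x$ is $-2\exp_x^{-1}y$ [12]. As $\bar x$ minimizes $\int d^2(\cdot,y)\,d\mu(y)$ on $M$, differentiation under the integral gives $\int\exp_{\bar x}^{-1}y\,d\mu(y)=0$. Since $\mu$ is concentrated on $P(\bar x,\bar z_1)$,

$$\min_{y\in S(\bar x)}\langle\bar z_1,\exp_{\bar x}^{-1}y\rangle=\int\langle\bar z_1,\exp_{\bar x}^{-1}y\rangle\,d\mu(y)=0.$$

Thus the first coordinate is nonnegative on $S(\bar x)$, and any choice of $\bar z_i\in V_i(\bar x)$ for $i\ge2$ gives a solution. □
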